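# Sharp False Alarm Bounds for Multi-Stream GLR Change Detection Under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent observes one of $M$ independent Gaussian streams at each time step and stops when the generalized likelihood ratio (GLR) statistic of some stream reaches $\lambda$. The existing guarantee for the ϵ-FOCuS algorithm and its successor is an average run length (ARL) to false alarm of at least $L/M$, where $L$ is the single-stream ARL. We determine how far this bound can be improved. First, the ARL is at least $L$ for every sampling rule, every $M$ and every $\lambda$. Second, as $\lambda\to\infty$, it is asymptotic to $L$ for ϵ-FOCuS whenever $M/\epsilon=o(e^\lambda\lambda^{-3/2})$. The same holds for every rule whose worst-case delay, multiplied by $M$, is $o(e^\lambda\lambda^{-5/2})$. Third, we find the largest ARL over all sampling rules, up to a factor $1+o(1)$ as $M,\lambda\to\infty$. It is about $0.86\,L\log M$ when $\log M=o(\lambda)$, and it follows a staircase when $M$ is exponential in $\lambda$.

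## 1. INTRODUCTION

We study how adaptive sampling affects the false alarms of a multi-stream GLR detector. Kartzman, Robinson and Hale [5] combine this detector with ϵ-greedy sampling. Their false alarm bound compares the agent with one that sees all $M$ streams at every step, which costs a factor of $M$. Some loss might seem unavoidable, because a greedy agent seeks out the noise that most resembles a change.

The closest later work is by Kartzman, Hawkins and Hale [4]. They prove the bound $L/M$ at every threshold for a rule with decaying exploration, and observe in simulations that it appears too conservative. Bounds free of $M$ are available when the post-change distribution is known. The myopic rule of Xu, Mei and Moustakides [9] switches streams only when CUSUM resets, so it has the single-stream ARL. Huang et al. [3] obtain an ARL of at least $e^\lambda$ for per-stream CUSUM by summing Shiryaev–Roberts statistics. The GLR statistic has neither resets nor a fixed likelihood ratio.

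In this paper, we show that the bound of [4, 5] can be improved by a factor of $M$. As $\lambda\to\infty$, it can be improved no further for their algorithms, provided that $M$ is subexponential in $\lambda$ (with $\epsilon$ fixed). The same is true for any sampling rule when both $M$ and the worst-case delay are subexponential. We then construct a rule that does gain more, by abandoning streams that come close to an alarm. We prove that it is asymptotically extremal as $M,\lambda\to\infty$.

The first result has a short proof built on known ideas. It adapts the summation in [3], with expected remaining run lengths in place of likelihood ratios. The sum is an e-detector in the sense of Shin, Ramdas and Rinaldo [7]. For finite Markov chains, the corresponding inequality for the mean also follows from the index theorem of Dumitriu, Tetali and Winkler [2]. Most of our work goes into the other two results.

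## 2. PROBLEM FORMULATION

We recall the single-stream detector and then state the problem.

### 2.1 Background

For observations $Y_1,Y_2,\dots$, the *window* $(j,n]$ has length $n-j$ and standardized sum
$$Z_{j,n}=\frac{Y_{j+1}+\dots+Y_n}{\sqrt{n-j}}.$$
The GLR statistic after $n$ observations is $\max_{0\le j<n}Z_{j,n}^2/2$. Given $\lambda>0$, put
$$b=\sqrt{2\lambda},\qquad p=2\Phi(-b)\sim\frac{e^{-\lambda}}{\sqrt{\pi\lambda}},$$
where $\Phi$ is the standard normal distribution function. A window *crosses* if $|Z_{j,n}|\ge b$. For i.i.d. $\mathcal N(0,1)$ observations, each window crosses with probability $p$.

Let $\tau_1$ be the first time the statistic reaches $\lambda$, and let $L=L_\lambda$ be its mean for such observations. Siegmund and Venkatraman [8, Theorem 1] prove that, as $\lambda\to\infty$,
$$L\sim\frac{\sqrt\pi\,e^\lambda}{\kappa\sqrt\lambda}\sim\frac1{\kappa\lambda p},\qquad \kappa=\int_0^\infty xg(x)^2dx\approx0.86,\tag{1}$$
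where $g(x)=2x^{-2}\exp[-2\sum_{n\ge1}n^{-1}\Phi(-x\sqrt n/2)]$.

### 2.2 Problem Statement

At time $t$ the agent selects $A_t\in[M]=\{1,\dots,M\}$ and reads the next observation $X_t$ of that stream. A *sampling rule* chooses $A_t$ using past observations and independent randomization. Let $\mathcal F_t=\sigma(A_1,X_1,\dots,A_t,X_t)$. Let $N_t^{(m)}$ count the observations read from stream $m$, and let $T_t^{(m)}$ be their GLR statistic, which is zero if there are none. Throughout, we use the stopping time of [5],
$$\tau=\inf\Big\{t\ge1:\max_{m\in[M]}T_t^{(m)}\ge\lambda\Big\}.$$

Under $\mathbb P_\infty$, all observations are independent $\mathcal N(0,1)$. Under $\mathbb P_{m,\nu,\mu}$, observations read from stream $m$ after time $\nu$ have mean $\mu$ instead. The ARL is $\mathbb E_\infty[\tau]$, and the worst-case delay in the sense of Pollak [6] is
$$\mathrm{CADD}_\mu=\max_{m\in[M]}\sup_{\nu\ge0}\mathbb E_{m,\nu,\mu}[\tau-\nu\mid\tau>\nu].$$

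**PROBLEM 1.** *Find the smallest ARL over all sampling rules, the ARL of ϵ-FOCuS, and the supremum $U(M,\lambda)$ of the ARL over all sampling rules.*

## 3. ALGORITHMS

The ϵ-FOCuS rule [5] samples uniformly with probability $\epsilon$, and otherwise samples a stream with the largest statistic. Each stream therefore has conditional probability at least $\epsilon/M$ of being selected. Decaying-ϵ-FOCuS [4] replaces $\epsilon$ by $\min\{1,M(t-\hat\nu_{t-1})^{-1/3}\}$, where $0\le\hat\nu_{t-1}<t$ estimates the change-point. The corresponding probability is at least $\min\{1/M,t^{-1/3}\}$.

Our extremal example is the *retirement rule* with margin $h\in(0,\lambda)$. It samples stream 1 until that stream's statistic is at least $\lambda-h$. If this has not caused an alarm, it moves permanently to stream 2 and repeats. It continues in this way and never leaves stream $M$. Before it reaches the last stream, an alarm requires a statistic to rise by more than $h$ in one step.

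## 4. MAIN RESULTS

We state three theorems and then discuss their consequences.

### 4.1 Statements of Results

The first theorem shows that adaptive sampling never shortens the ARL.

**THEOREM 1.** *For every $M$, every $\lambda>0$ and every sampling rule,*
$$\mathbb E_\infty[\tau]\ge L,$$
*with equality for a rule that uses only one stream. Moreover, $\mathbb P_\infty(\tau\le\sigma)\le\mathbb E_\infty[\sigma\wedge\tau]/L$ for every finite stopping time $\sigma$.*

PROOF. See Section 7.3. □

The second theorem shows that Theorem 1 is asymptotically exact under either of two weak conditions.

**THEOREM 2.** *Let $\lambda\to\infty$, with $M$ and the sampling rule allowed to depend on $\lambda$. Suppose that one of the following holds.*

*(a) At each time $t\le L^2$, until the procedure stops, every stream has conditional probability at least $r$ of being selected given $\mathcal F_{t-1}$, where $1/r=o(L/\lambda)$.*

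*(b) For some $\mu\neq0$, $M\cdot\mathrm{CADD}_\mu=o(L/\lambda^2)$.*

*Then $\mathbb E_\infty[\tau]\sim L$, and $\mathbb P_\infty(\tau>yL)\to e^{-y}$ for every $y>0$.*

*In particular, these conclusions hold for ϵ-FOCuS when $M/\epsilon=o(e^\lambda\lambda^{-3/2})$, and for Decaying-ϵ-FOCuS when $M=o(e^\lambda\lambda^{-3/2})$.*

PROOF. See Section 7.3. □

The third theorem places no condition on the rule. Define
$$Q(\lambda,h)=1+\sum_{k=2}^\infty\Phi\left(\frac{\lambda-kh}{\sqrt{2\lambda(k-1)}}\right).\tag{2}$$

**THEOREM 3.** *As $M,\lambda\to\infty$ at any relative rates,*
$$U(M,\lambda)\sim\frac1{p\,Q(\lambda,\log M)},\tag{3}$$
*and a retirement rule attains this value asymptotically. In particular:*

*(i) If $\log M=o(\lambda)$, then $U\sim\kappa L\log M$.*

*(ii) If $(\log M)/\lambda\to\alpha\in(\frac1{k+1},\frac1k)$ for an integer $k\ge2$, then $U\sim1/(kp)$. If $\alpha>1/2$, then $U\sim1/p$.*

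*(iii) If $(k\log M-\lambda)/\sqrt{2\lambda(k-1)}\to z\in\mathbb R$ for a fixed integer $k\ge2$, then $U\sim1/[(k-\Phi(z))p]$.*

*Furthermore, for all $M\ge1$ and $\lambda\ge1$, the ratio $U/L$ is within absolute constant factors of $\min\{1+\log M,\lambda\}$.*

PROOF. See Section 7.3. □

### 4.2 Discussion and Application of Results

By Theorem 1, a threshold calibrated on one stream is valid for any number of streams and any sampling rule. By Theorem 2 and (1), for fixed $M$ and $\epsilon$, the threshold that gives ϵ-FOCuS an ARL of $\gamma$ satisfies
$$\lambda=\log\gamma+\tfrac12\log\log\gamma+\log(\kappa/\sqrt\pi)+o(1).$$
Calibration by the bound in [5] adds $\log M$ to this threshold and produces an ARL of $(1+o(1))M\gamma$. Removing this excess leaves the first-order delay bound unchanged when $M$ is fixed.

The authors of [5] propose replacing ϵ-greedy sampling by UCB or Thompson sampling. Theorems 1 and 2 settle the false alarm analysis of any such replacement that satisfies (b). Conversely, a rule whose ARL exceeds $L$ by a fixed factor must have $M\cdot\mathrm{CADD}_\mu$ at least of order $e^\lambda\lambda^{-5/2}$, for every $\mu\ne0$. The retirement rule is thus an extremal example and is unsuitable for detection.

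The rate in (a) cannot be relaxed. Under uniform sampling $r=1/M$, and a union bound over the observed windows gives $\mathbb P_\infty(\tau\le t)\le pt(1+t/M)$. If $M\ge cL/\lambda$, then $\limsup\mathbb P_\infty(\tau\le yL)\le y^2/(\kappa c)$. This is less than $1-e^{-y}$ for small $y$, so the limit law fails.

The staircase in Theorem 3 has an informal explanation. One step before a window of length $k$ crosses, its statistic is near $\lambda-\lambda/k$. Such warnings outnumber the resulting alarms by about $e^{\lambda/k}$. An agent with $M$ streams can afford to act on them only if $k>\lambda/\log M$. Each shorter length still produces alarms at rate $p$.

## 5. COMPARISON WITH SIMULATIONS

We have run no new simulations. Table 2 of [4] estimates the ARL of Decaying-ϵ-FOCuS for $M=1,3,5,10$ at five thresholds from $\log1000$ to $\log5000$. The fifteen ratios of multi-stream to single-stream estimates lie between $0.99$ and $1.19$. The previous bound allowed a true ratio as small as $0.1$ for $M=10$. Theorem 1 shows that the true ratio is at least $1$, and Theorem 2 shows that it tends to $1$.

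## 6. CONCLUSION

We removed the factor $M$ from the false alarm guarantee for multi-stream GLR detection. The resulting bound is asymptotically exact under weak conditions on exploration or delay. We also found the largest possible ARL as $M,\lambda\to\infty$. For fixed $M\ge2$, we determine that largest ARL only up to constant factors, and its exact constant remains open.

## 7. APPENDIX

Unless marked otherwise, probabilities and expectations are under $\mathbb P_\infty$. Each stream is an infinite sequence generated in advance, so a window may include unread observations.

### 7.1 Basic Facts

**FACT 1.** *Given $\mathcal F_t$, or given $\mathcal F_t$ and $A_{t+1}$, the unread observations of all streams are i.i.d. $\mathcal N(0,1)$. The same holds at finite stopping times.*

Each new observation crosses on its own with probability $p$. Hence
$$\mathbb P(\tau>t)\le(1-p)^t,\qquad\mathbb E[\tau]\le1/p.\tag{4}$$

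**FACT 2.** *For $v\ge u\ge0$, $\Phi(-v)\le\Phi(-u)e^{-(v^2-u^2)/2}$.*

**FACT 3 (LÉVY'S INEQUALITY).** *For a centered Gaussian random walk with $S_0=0$ and any real $y$, $\mathbb P(\max_{0\le i\le n}S_i\ge y)\le2\mathbb P(S_n\ge y)$.*

**FACT 4.** *If a window of length $l$ lies inside one of length $k$, their standardized sums satisfy $Z'=\sqrt{l/k}\,Z+\sqrt{1-l/k}\,\xi$. Here $Z$ belongs to the longer window, and $\xi\sim\mathcal N(0,1)$ is independent of $Z$.*

### 7.2 Supporting Lemmas

Lemmas 1–3 are used for Theorem 2. In them, $\lambda\to\infty$, and $K$ is an integer with $K/\lambda\to\infty$ and $K=O(\lambda^2)$. Thus $K^2p\to0$.

**LEMMA 1.** *In a single stream, the probability that a window $(j,\tau_1]$ of length greater than $K$ crosses tends to zero.*

PROOF. By Markov's inequality, $\mathbb P(\tau_1>L^2)\le1/L$. It therefore suffices to consider lengths in $(k,2k]$ for the $O(\lambda)$ values $k=2^iK\le L^2$.

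Fix such a $k$ and put $u=\lceil k/\lambda\rceil\le2k/\lambda$. Group the windows $(j,n]$ of these lengths by $a=\lfloor j/u\rfloor$ and $a'=\lfloor n/u\rfloor$. For each $a$, at most $\lambda+3$ groups are nonempty.

Every window in a group lies inside $(au,(a'+1)u]$, which has length $\ell>k$. It also contains $((a+1)u,a'u]$, which has length $\ell-2u\ge\ell(1-4/\lambda)$. Apply Fact 3 at each end and for each sign. The probability that some window in the group crosses is at most
$$8\Phi\left(-b\sqrt{(\ell-2u)/\ell}\right)\le8\Phi\left(-\sqrt{2(\lambda-4)}\right)=O(p).$$

This event is independent of $\{\tau_1>au\}$, which must hold if a window in the group ends at $\tau_1$. Also $\sum_{a\ge0}\mathbb P(\tau_1>au)\le1+L/u$. The contribution of this $k$ is therefore $O(\lambda p(1+\lambda L/k))$. Summing over $k$ and using (1) gives $O(\lambda^2p+\lambda/K)=o(1)$. □

We next count each cluster of crossings once, a standard device in Poisson approximation [1]. Let $B_j$ be the event that some window $(j,j+k]$ with $k\le K$ crosses. Put
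$$H_j=B_j\setminus\bigcup_{i=j+1}^{j+K}B_i,\qquad\rho=\mathbb P(H_j)\le\mathbb P(B_j)\le Kp.$$
The event $B_j$ depends only on $Y_{j+1},\dots,Y_{j+K}$, and $H_j$ only on $Y_{j+1},\dots,Y_{j+2K}$.

**LEMMA 2.** $\rho L\ge1-o(1)$.

PROOF. By Lemma 1, with probability $1-o(1)$ some $B_j$ with $j<\tau_1$ occurs. By Fact 1, with probability at least $1-K^2p$, none of $B_{\tau_1},\dots,B_{\tau_1+K-1}$ occurs. When both statements hold, $H_j$ occurs for the largest $j<\tau_1$ for which $B_j$ occurs. Since $H_j$ is independent of $\{\tau_1>j\}$,
$$1-o(1)\le\sum_{j\ge0}\mathbb P(\tau_1>j,\,H_j)=\rho L.\qquad\square$$

**LEMMA 3.** *Take any sampling rule, continued past $\tau$, and any integers $t\ge0$ and $\Delta\ge1$. Given $\mathcal F_t$, with probability at least*
$$\rho\Delta(1-\rho\Delta-K^2p),$$
*some observation read during $(t,t+\Delta]$ is the first element of a crossing window of length at most $K$.*

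PROOF. For $u\in(t,t+\Delta]$, let $I_u$ and $J_u$ be the indicators of $H_j$ and $B_j$ in stream $A_u$, with $j=N_{u-1}^{(A_u)}$. Let $\mathcal G_u=\sigma(\mathcal F_{u-1},A_u)$. By Fact 1,
$$\mathbb E[I_u\mid\mathcal G_u]=\rho,\qquad\mathbb E[J_u\mid\mathcal G_u]\le Kp.$$
For $u<v$, the $\sigma$-algebra $\mathcal G_v$ determines which of the following cases holds.

- The two streams differ, or they agree and the two indices $j$ differ by at least $2K$. Then $I_u$ and $I_v$ are conditionally independent, so $\mathbb E[I_uI_v\mid\mathcal G_v]=\rho\,\mathbb E[I_u\mid\mathcal G_v]$.
- The streams agree and the indices differ by at most $K$. Then $I_uI_v=0$.
- The streams agree and the indices differ by more than $K$ but less than $2K$. Then $J_u$ has been observed, so $\mathbb E[I_uI_v\mid\mathcal G_v]\le\rho J_u$.

For each $u$, the last case applies to at most $K$ values of $v$. Therefore
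$$\mathbb E\Big[\sum_{u<v}I_uI_v\,\Big|\,\mathcal F_t\Big]\le\rho^2\Delta^2+\rho\Delta K^2p.$$
The conditional mean of $\sum_uI_u$ is $\rho\Delta$, and the Bonferroni inequality gives the claim. □

Lemmas 4–6 are used for Theorem 3. Write $x=\lambda/h$, and let $w_k$ be the $k$th term of (2), with $w_1=1$.

**LEMMA 4.** *Let $h\to\infty$ with $h\le\lambda$, and fix $\delta\in(0,1)$.*

*(i) We have $w_k\to1$ uniformly over $k\le(1-\delta)x$, and $\sum_{k\ge(1+\delta)x}w_k=o(x)$.*

*(ii) We have $x/4\le Q(\lambda,h)\le(2+o(1))x$.*

*(iii) If $h'\le\lambda$ and $|h'-h|\le h^{1/4}$, then $Q(\lambda,h')\sim Q(\lambda,h)$.*

PROOF. For $2\le k\le(1-\delta)x$, the argument of $\Phi$ in (2) is at least $\delta\sqrt{h/2}$. For $k\ge(1+\delta)x$, we have $kh-\lambda\ge\delta kh/2$, so $w_k\le\exp(-\delta^2kh/(16x))$. These terms sum to at most
$$e^{-\delta^2h/16}\left(1+\frac{16x}{\delta^2h}\right)=o(x).$$
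This proves (i) and the upper bound in (ii). The lower bound holds because $w_k\ge1/2$ for $k\le x$.

For (iii), the terms with $k>2x$ contribute $o(x)$ to both sums. For $2\le k\le2x$, the argument of $\Phi$ changes by at most $\sqrt{k/\lambda}\,h^{1/4}\le\sqrt2\,h^{-1/4}$. The two sums thus differ by $o(x)$, and (ii) applies. □

**LEMMA 5.** *As $h\to\infty$ with $h\le\lambda$, uniformly in $M$,*
$$U(M,\lambda)\le(1+o(1))\frac{1+M(3e^{-h}+\lambda^2p)}{p\,Q(\lambda,h)}.$$

PROOF. We count crossings that cannot be anticipated. Put $K=\lfloor3x/2\rfloor$, so that $1\le K\le\lambda$ and $\lambda/K\ge2h/3$. Set $h_1=h$, and $h_l=lh/2$ for $l\ge2$. For one stream and $n>K$, write $W_l=Z_{n-l,n}$ and define
$$F_{n,k}=\{|W_k|\ge b\}\cap\bigcap_{l<k}\{W_l^2\ge2h_l\},\qquad F_n=\bigcup_{k\le K}F_{n,k}.$$
The event $F_n$ depends only on $Y_{n-K+1},\dots,Y_n$. Let $q=\mathbb P(F_n)$.

*Step 1: a lower bound on $q$.* We have $\mathbb P(F_{n,1})=p$. For $2\le k\le K$, Fact 4 gives
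$$\mathbb P\big(W_1\ge\sqrt{2h}\mid W_k\ge b\big)\ge\Phi\left(\frac{\sqrt{2\lambda}-\sqrt{2kh}}{\sqrt{k-1}}\right)\ge w_k.$$
The last step uses the tangent bound $\sqrt{2kh}\le\sqrt{2\lambda}+(kh-\lambda)/\sqrt{2\lambda}$.

Let $2\le l<k$. Given any value $W_k\ge b$, the variable $W_l$ is normal with mean at least $\sqrt{4lh/3}$ and variance at most one. It falls below $\sqrt{lh}$ with probability at most $e^{-lh/100}$. Summing over $l$ and using symmetry gives $\mathbb P(F_{n,k})\ge p(w_k-o(1))$, uniformly in $k\le K$.

Now let $l<k\le K$ and $c=\sqrt{l/k}$. If both windows cross, then $|W_l+W_k|\ge2b$ or $|W_l-W_k|\ge2b$. Both variables have variance at most $2(1+c)$. Since $(1-c)/(1+c)\ge(k-l)/(4k)$, Fact 2 gives
$$\mathbb P(F_{n,l}\cap F_{n,k})\le2p\,e^{-\lambda(1-c)/(1+c)}\le2p\,e^{-h(k-l)/6}.$$
These probabilities sum to $o(Kp)$. By the Bonferroni inequality and Lemma 4,
$$q\ge p\Big(\sum_{k\le K}w_k-o(x)\Big)=(1-o(1))\,p\,Q(\lambda,h).\tag{5}$$

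*Step 2: a bound that holds for every history.* Let $1\le l\le K$. On $F_n$, either $|W_k|\ge b$ for some $k\le l$, or $W_l^2\ge2h_l$. Both events depend only on the last $l$ observations. Hence
$$\mathbb P(F_n\mid Y_1,\dots,Y_{n-l})\le Kp+e^{-h_l}.\tag{6}$$
For $h\ge2$, the sum of the right side over $l\le K$ is at most $\lambda^2p+3e^{-h}$.

*Step 3: counting in two ways.* Fix any sampling rule. Let $F_n^{(m)}$ denote $F_n$ in stream $m$, and put
$$C=\sum_{m=1}^M\sum_{i=1}^{N_\tau^{(m)}}\mathbf 1\{F_{i+K}^{(m)}\}.$$
When the $i$th observation of stream $m$ has just been read, $F_{i+K}^{(m)}$ depends only on unread observations. Fact 1 therefore gives $\mathbb E[C]=q\,\mathbb E[\tau]$.

A nonzero term with $i+K\le N_\tau^{(m)}$ requires a fully observed crossing window ending at index $i+K$. Only the observation read at time $\tau$ can end such a window, so these terms total at most one. Each remaining term has $i+K=N_\tau^{(m)}+l$ with $1\le l\le K$. By Fact 1, its conditional mean given $\mathcal F_\tau$ obeys the bound (6). Thus
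$$q\,\mathbb E[\tau]\le1+M(\lambda^2p+3e^{-h}),$$
and (5) completes the proof. □

**LEMMA 6.** *Let $0<h<\lambda$ and $q=p\,Q(\lambda,h)$. The retirement rule with margin $h$ satisfies*
$$\mathbb E[\tau]\ge\frac{1-\exp(-MqL_{\lambda-h})}{q}.$$

PROOF. In one stream, let $\sigma$ be the first time the statistic reaches $\lambda-h$, so that $\mathbb E[\sigma]=L_{\lambda-h}$. Let $f$ be the probability that the statistic is at least $\lambda$ at time $\sigma$.

Let $E_{j,k}$ be the event that $(j,j+k]$ crosses and, if $k\ge2$, that $|Z_{j,j+k-1}|<\sqrt{2(\lambda-h)}$. Then $\mathbb P(E_{j,1})=p$. For $k\ge2$, Fact 4 and symmetry give
$$\mathbb P(E_{j,k})\le p\,\Phi\left(\sqrt{2k(\lambda-h)}-\sqrt{2\lambda(k-1)}\right)\le p\,w_k.$$
The last step uses $\sqrt{a+d}\le\sqrt a+d/(2\sqrt a)$, with $a=2\lambda(k-1)$ and $d=2(\lambda-kh)$.

An alarm at time $\sigma$ implies $E_{j,k}$ for some $j<\sigma$ and some $k$. Since $E_{j,k}$ is independent of $\{\sigma>j\}$,
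$$f\le\sum_{j\ge0}\mathbb P(\sigma>j)\sum_{k\ge1}\mathbb P(E_{j,k})\le qL_{\lambda-h}=:y.$$

The rule reaches stream $m$ with probability $(1-f)^{m-1}$, independently of that stream's observations. Hence
$$\mathbb E[\tau]\ge L_{\lambda-h}\sum_{i=0}^{M-1}(1-f)^i.$$
If $y\le1$, this is at least $(1-(1-y)^M)/q\ge(1-e^{-My})/q$. If $y>1$, its first term already exceeds $1/q$. □

### 7.3 Proofs of Main Results

PROOF OF THEOREM 1. For a finite string $s$ of observations, let $V(s)$ be the expected number of further observations needed before the string contains a crossing window. In particular, $V(s)=0$ if $s$ already contains one. A crossing among the new observations alone is sufficient, so
$$0\le V(s)\le V(\emptyset)=L.$$
If $s$ contains no crossing, then $V(s)=1+\mathbb E[V(s,Y)]$, where $Y\sim\mathcal N(0,1)$.

Let $s_t^{(m)}$ be the string read from stream $m$ by time $t$, and define
$$R_t=\sum_{m=1}^M\big(L-V(s_t^{(m)})\big).$$
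Then $R_0=0$, $0\le R_t\le ML$, and $R_\tau\ge L$. Only one string changes at each step, so $\mathbb E[R_{t+1}-R_t\mid\mathcal F_t]=1$ on $\{\tau>t\}$. Thus $R_{t\wedge\tau}-t\wedge\tau$ is a martingale. For every $n$, optional stopping gives
$$\mathbb E[\sigma\wedge\tau\wedge n]=\mathbb E[R_{\sigma\wedge\tau\wedge n}]\ge L\,\mathbb P(\tau\le\sigma\wedge n).$$
Letting $n\to\infty$ proves the probability bound. Taking $\sigma=\tau$, which is finite by (4), gives $\mathbb E[\tau]\ge L$. □

PROOF OF THEOREM 2. Continue with uniform sampling after $\tau$. In case (a), also switch to uniform sampling after time $L^2$. By (4), this changes the distribution and the mean of $\tau$ by $o(1)$. Since $r\le1/M$, the bound on selection probabilities now holds at all times.

Choose $\omega\to\infty$ with $\omega\le\lambda$. Let it grow slowly enough that $\omega^4\lambda/(rL)\to0$ in case (a), or that $\omega^7\lambda^2M\cdot\mathrm{CADD}_\mu/L\to0$ in case (b). Set
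$$K=\lceil\omega\lambda\rceil,\qquad\Delta=\lceil L/\omega^2\rceil,\qquad d=\lceil L/(\omega^3K)\rceil,\qquad n=\Delta+Kd.$$
Then $n\sim\Delta\sim L/\omega^2$. By (1), $\rho\Delta\le Kp\Delta=O(1/\omega)$.

Fix $t$. Let $E$ be the event that $\tau>t+n$ and some stream is sampled fewer than $K$ times during $(t+\Delta,t+n]$. If the event of Lemma 3 occurs and $\tau>t+n$, then the crossing window has not been fully read, so $E$ occurs. Lemmas 2 and 3 give, uniformly in $t$,
$$\mathbb P(\tau\le t+n\mid\tau>t)\ge(1-o(1))\frac nL-\mathbb P(E\mid\tau>t).\tag{7}$$
We show that the last term is $o(\omega^{-2})$.

In case (a), each stream's sample count in that interval conditionally dominates a $\mathrm{Binomial}(Kd,r)$ variable. Its mean is at least $2K$ for large $\lambda$. By the Chernoff bound, the count is less than $K$ with probability at most $e^{-K/4}$. Eventually $M\le1/r\le e^\lambda$, so
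$$\mathbb P(E\mid\tau>t)\le e^{\lambda-\omega\lambda/4}=o(\omega^{-2}).$$

In case (b), divide $(t+\Delta,t+n]$ into $K$ intervals $(u,u+d]$. On $E$, there are a stream $m$ and one such interval for which $m$ is not sampled in $(u,u+d]$ and $\tau>u+d$. On this last event the likelihood ratio between $\mathbb P_{m,u,\mu}$ and $\mathbb P_\infty$, restricted to $\mathcal F_{u+d}$, equals one. By Markov's inequality, its probability is at most
$$\mathbb P_{m,u,\mu}(\tau>u+d)\le\mathbb P_\infty(\tau>u)\,\frac{\mathrm{CADD}_\mu}{d}.$$
Since $u\ge t$, summing over streams and intervals gives
$$\mathbb P(E\mid\tau>t)\le\frac{MK\cdot\mathrm{CADD}_\mu}{d}=O\left(\frac{\omega^5\lambda^2M\cdot\mathrm{CADD}_\mu}{L}\right)=o(\omega^{-2}).$$

In both cases, the right side of (7) is at least $(1-\eta)n/L$, where $\eta\to0$ does not depend on $t$. Iterating over $t=0,n,2n,\dots$ gives
$$\mathbb P(\tau>yL)\le\exp\big(-(1-\eta)(y-n/L)\big),\qquad y\ge0.\tag{8}$$
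Integrating (8) yields $\mathbb E[\tau]\le(1+o(1))L$, and Theorem 1 gives $\mathbb E[\tau]\sim L$.

The difference between the two sides of (8) is therefore nonnegative with integral tending to zero. Hence $\mathbb P(\tau>yL)$ converges to $e^{-y}$ in $L^1(0,\infty)$. These functions are monotone and the limit is continuous, so convergence holds at every $y>0$. The statements about the two algorithms follow from (1) and the selection probabilities in Section 3. □

PROOF OF THEOREM 3. Put $h=\log M$, and suppose first that $h\le3\lambda/4$. Let $h_\pm=h\pm h^{1/4}$. By Lemma 4(iii), $Q(\lambda,h_\pm)\sim Q(\lambda,h)$.

Both $Me^{-h_+}$ and $M\lambda^2p$ tend to zero. Lemma 5, applied with $h_+$, gives the upper bound in (3).

For the lower bound, apply Lemma 6 with $h_-$. Since $\lambda-h_-\ge\lambda/4$, Lemma 4(ii) and (1) give, for an absolute constant $c>0$,
$$Mp\,Q(\lambda,h_-)L_{\lambda-h_-}\ge\frac{cMe^{-h_-}}{h}=\frac{c\,e^{h^{1/4}}}{h}\to\infty.$$
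The retirement rule therefore attains (3).

Suppose instead that $h>3\lambda/4$. By monotonicity and Lemma 4(i),
$$1\le Q(\lambda,h)\le Q(\lambda,3\lambda/4)\to1.$$
We have $U\le1/p$ by (4). The margin chosen above for $\lfloor e^{3\lambda/4}\rfloor$ streams gives an ARL of $(1-o(1))/p$, and the bound in Lemma 6 increases with $M$. This proves (3) in all cases.

By Lemma 4(i), $Q(\lambda,h)\sim\lambda/h$ when $\lambda/h\to\infty$. Together with (1), this gives statement (i). If $\lambda/h$ tends to a point of $(k,k+1)$ with $k\ge1$, the same lemma gives $Q\to k$. With the preceding paragraph, this gives (ii). In (iii), the terms before the $k$th tend to one, the later terms sum to $o(1)$, and $w_k\to\Phi(-z)$. Thus $Q\to k-\Phi(z)$.

Finally, (1), (3) and Lemma 4(ii) show that $U/L$ is within constant factors of $\min\{\log M,\lambda\}$ whenever $M\ge M_0$ and $\lambda\ge\lambda_0$, for absolute constants $M_0$ and $\lambda_0$. A rule may ignore streams, so for $M<M_0$ and $\lambda\ge\lambda_0$ we have $L\le U(M,\lambda)\le U(M_0,\lambda)=O(L)$. For $1\le\lambda<\lambda_0$, we have $1\le L\le U\le1/p=O(1)$. □
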